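\documentclass[prl,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Convergence and chaos in the excitation-inhibition Kuramoto model\\ with Lorentzian frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The excitation-inhibition Kuramoto model of Montbri\'o and Paz\'o describes neuronal rhythms as uniformly rotating states of two oscillator populations. We ask when these states and incoherence exhaust the dynamics, for infinite noise-free populations with Lorentzian frequencies. If the two cross-couplings are equal and the two frequency widths are equal, we prove that the order parameters approach incoherence or one of at most two rotating states, for all self-couplings and all initial densities. This condition is sharp. For any other pair of cross-coupling and width ratios, suitable self-couplings, frequency mismatch and small widths produce a stable modulated rhythm, and other such choices produce a topological horseshoe. Both occur on open parameter sets, and in both the excitatory population repeatedly loses its phase lead.
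\end{abstract}

\maketitle

Much of what is known exactly about collective synchronization comes from the Kuramoto model (KM)~\cite{Kur84,Str00}. For Lorentzian frequencies, the Ott-Antonsen (OA) ansatz~\cite{OA08,OA09} replaces each population by one complex equation. With two populations this leaves a three-dimensional flow, whose long-time behavior is usually studied numerically or on a symmetric subspace, see e.g.~\cite{MBS09}.

A two-population problem of particular interest is the rhythm generated by excitatory (E) and inhibitory (I) neurons~\cite{WTK00,BK03}. Montbri\'o and Paz\'o~\cite{MP18} derived a KM for this mechanism, the EI-KM. They obtained its phase diagram for equal cross-couplings, equal self-couplings and equal widths, on the subspace where both populations are equally coherent. They supported this restriction by local stability and by simulations, which showed no states with time-dependent coherence. In all their synchronized states E leads I. Later work treated electrical coupling~\cite{CPM22} and bipartite networks of identical oscillators with phase lags~\cite{PPM26}. In other two-population KMs, breathing states~\cite{AMS08} and chaos~\cite{BPM18} have been found by bifurcation analysis and simulation.

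In this Letter we prove that the picture of Ref.~\cite{MP18} is globally valid in the noise-free EI-KM, even with unequal self-couplings. We then prove that neither of the other two equalities can be dropped. An arbitrarily small mismatch of the cross-couplings or of the widths allows stable modulated rhythms and chaotic orbits, for suitable values of the remaining parameters.

\paragraph{Model and mean-field reduction:}
Without noise and with delta pulses, the EI-KM is~\cite{MP18}
\begin{align}
\dot\theta_i^\sigma={}&\omega_i^\sigma+K_{\sigma E}-K_{\sigma I}
-\frac{K_{\sigma E}}{N}\sum_{j=1}^N\cos(\theta_i^\sigma-\theta_j^E)\nonumber\\
&+\frac{K_{\sigma I}}{N}\sum_{j=1}^N\cos(\theta_i^\sigma-\theta_j^I),
\qquad \sigma\in\{E,I\}.
\label{model}
\end{align}
We assume $K_{EI},K_{IE}>0$ and $K_{EE},K_{II}\ge0$. The frequencies have densities
\begin{equation}
g_\sigma(\omega)=\frac{\gamma_\sigma/\pi}{(\omega-\bar\omega_\sigma)^2+\gamma_\sigma^2},\qquad\gamma_\sigma>0,
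\end{equation}
and $\Delta\omega=\bar\omega_E-\bar\omega_I$.

All results concern the limit $N\to\infty$. A \emph{solution} is a pair of probability densities $f^\sigma(\theta|\omega,t)$, with arbitrary measurable initial data, transported by the velocity in Eq.~\eqref{model}. The sums are then expressed through the order parameters
\[
Z_\sigma=R_\sigma e^{i\Psi_\sigma}=\iint e^{i\theta}f^\sigma g_\sigma\,d\theta\,d\omega .
\]
With $\Lambda_\sigma=(K_{\sigma E}Z_E-K_{\sigma I}Z_I)/2$, the variable $z=e^{i\theta}$ obeys
\begin{equation}
\dot z=i(\omega+K_{\sigma E}-K_{\sigma I})z-i(\Lambda_\sigma+\Lambda_\sigma^*z^2).
\label{ric}
\end{equation}
Let $\mathcal P_z(\theta)=(1-|z|^2)/(2\pi|e^{i\theta}-z|^2)$ be the Poisson kernel. Attraction to the OA manifold is known in several forms~\cite{OA09,DF18,CP22}. The form we need is proved in Sec.~I of the Supplemental Material (SM) below.

\begin{lemma}\label{OA}
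Given a solution, let $z_\sigma(t)$ solve Eq.~\eqref{ric} with $\omega=\bar\omega_\sigma+i\gamma_\sigma$ and $|z_\sigma(0)|<1$. Then $\sup_{t\ge0}|z_\sigma|<1$ and $Z_\sigma-z_\sigma\to0$. Moreover, for all $t\ge0$,
\[
|Z_\sigma-z_\sigma|\le\iint|f^\sigma(\theta|\omega,0)-\mathcal P_{z_\sigma(0)}(\theta)|\,g_\sigma\,d\theta\,d\omega .
\]
\end{lemma}

Setting $Z_\sigma=z_\sigma$ gives the OA equations. We write
\[
(a,b,p,q)=\tfrac12(K_{EI},K_{IE},K_{EE},K_{II}),
\]
and use the variables $X=|z_E|^2$, $Y=|z_I|^2$, $U=1-X$, $V=1-Y$ and
\[
w=z_Ez_I^*=T+iS=\sqrt{XY}\,e^{i\Phi}.
\]
The OA equations become
\begin{subequations}\label{red}
\begin{align}
\dot X&=-2\gamma_EX+2aUS,\\
\dot Y&=-2\gamma_IY+2bVS,\\
\dot w&=(i\Omega-\gamma_E-\gamma_I)w+i[aY+bX+(a+b)w^2],
\label{w}
\end{align}
\end{subequations}
where $\Omega=\Delta\omega-2(a+b)+pU+qV$. For $XY>0$, Eq.~\eqref{w} may be replaced by
\begin{equation}
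\dot\Phi=\Omega+\frac{aY+bX+(a+b)XY}{\sqrt{XY}}\cos\Phi .
\label{phi}
\end{equation}
By Lemma~\ref{OA}, every orbit of Eqs.~\eqref{red} with $X,Y<1$ is realized by a solution starting from Poisson kernels. For any other solution, Eqs.~\eqref{red} hold up to errors that tend to zero, and $U,V$ stay bounded away from zero.

\paragraph{Threshold and rotating states:}
The fixed point $X=Y=0$ is incoherence. The other fixed points are the uniformly \emph{rotating states}. They have $S>0$, so E leads I. Solving $\dot X=\dot Y=\dot T=0$ gives all of them in terms of $S$:
\begin{gather}
X=\frac{aS}{\gamma_E+aS},\qquad Y=\frac{bS}{\gamma_I+bS},\label{fix}\\
\frac{\Omega}{\gamma_E+\gamma_I+2(a+b)S}
=\pm\sqrt{\frac{ab}{(\gamma_E+aS)(\gamma_I+bS)}-1}.\nonumber
\end{gather}
This extends the branch formula of Ref.~\cite{MP18} to arbitrary couplings and widths. It also identifies a global threshold.

\begin{theorem}\label{thr}
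If $K_{EI}K_{IE}\le4\gamma_E\gamma_I$, then $R_E,R_I\to0$ for every solution. Otherwise a rotating state exists for some $\Delta\omega$.
\end{theorem}

The second claim follows from Eqs.~\eqref{fix} with small $S$. For the first, take $\mathcal L=-a^{-1}\ln U-b^{-1}\ln V$, so that
\[
\dot{\mathcal L}=4S-\frac{2\gamma_EX}{aU}-\frac{2\gamma_IY}{bV}+o(1).
\]
When $ab\le\gamma_E\gamma_I$ we have $2S\le\gamma_EX/a+\gamma_IY/b$. Also $X/U\ge X+X^2$, and likewise for $Y$. Hence $\dot{\mathcal L}\le-c\mathcal L^2+o(1)$ along the solution for some $c>0$, and $\mathcal L\to0$.

\paragraph{Convergence for matched populations:}
We call the populations \emph{matched} if
\begin{equation}
K_{EI}=K_{IE},\qquad\gamma_E=\gamma_I\equiv\gamma .
\label{match}
\end{equation}

\begin{theorem}\label{conv}
Assume Eq.~\eqref{match}. For all $K_{EE}$, $K_{II}$ and $\Delta\omega$ there are at most two rotating states, each with $R_E=R_I$ and $0<\Phi<\pi$. For every solution, either $R_E,R_I\to0$ or $(R_E,R_I,\Psi_E-\Psi_I)$ converges to one of these states.
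\end{theorem}

To prove this, note that
\[
\frac{d}{dt}\ln\frac UV=2\gamma\Big(\frac1U-\frac1V\Big)+o(1).
\]
The bracket has the opposite sign to $\ln(U/V)$ and at least its modulus. Thus $X-Y\to0$, and $w$ obeys Eq.~\eqref{w} with $X=Y=|w|$, up to a vanishing error. The limiting planar field is locally Lipschitz. In polar form it reads
\begin{subequations}\label{plane}
\begin{align}
\dot X&=2X[-\gamma+a(1-X)\sin\Phi],\\
\dot\Phi&=\Omega+2a(1+X)\cos\Phi .
\end{align}
\end{subequations}
At a nonzero fixed point, $X$ determines $\Phi$ and satisfies
\[
|\Omega|=2(1+X)\sqrt{a^2-\gamma^2/(1-X)^2}.
\]
The left side is convex in $X$. The square root is decreasing and concave, so the right side is strictly concave. There are therefore at most two roots.

We now use Thieme's extension of the Poincar\'e-Bendixson theorem~\cite{Thi}. It applies to a bounded solution of an asymptotically autonomous planar system whose limit system has finitely many fixed points near the $\omega$-limit set. That set is then a single fixed point, or it contains a periodic orbit or a closed chain of fixed points and connecting orbits of the limit system.

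A periodic orbit or a closed chain would enclose an invariant region of finite positive measure with respect to $(1-X)^{-3}dX\,d\Phi$. But the divergence of Eqs.~\eqref{plane} for this measure is $-2\gamma(1+2X)/(1-X)<0$. So $w$ converges, which proves Theorem~\ref{conv}.

\paragraph{Modulated rhythms and chaos:}
Our main result is the converse.

\begin{theorem}\label{chaos}
Fix positive ratios
\[
(K_{EI}/K_{IE},\,\gamma_E/\gamma_I)\ne(1,1).
\]
Each of the following holds on a nonempty open set of the remaining parameters, namely $K_{EE}>0$, $K_{II}>0$, $\Delta\omega$, $K_{EI}+K_{IE}$ and $\gamma_E+\gamma_I$.

(a) Eqs.~\eqref{red} have an exponentially stable periodic orbit on which $R_E$ and $R_I$ vary and $\sin\Phi$ changes sign. It attracts the order parameters of all solutions that start sufficiently close, in $L^1(g_\sigma d\theta\,d\omega)$, to the Poisson kernels of one of its points.

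(b) For a prescribed integer $L\ge2$, a return map of Eqs.~\eqref{red} with bounded return time is semiconjugate, on a compact set, to the full one-sided shift on $L$ symbols. In particular, the flow has positive topological entropy.

If $K_{EI}\ne K_{IE}$, then $\Phi$ decreases by $2\pi$ per period in (a), and the symbol $n$ in (b) is a burst of $n$ such phase slips.
\end{theorem}

\paragraph{Integrable limit and bursting mechanism:}
We choose the time unit so that $a+b=1$, and set
\[
\gamma_E=\varepsilon\alpha,\quad\gamma_I=\varepsilon\beta,\quad p=b(1+P),\quad q=a(1+Q),
\]
with $\alpha+\beta=1$. The two ratios fix $a,b,\alpha,\beta$. The free parameters are $\varepsilon$ and $\lambda=(\Delta\omega,P,Q)$. On $0<X,Y<1$ we write the vector field as $F_0+\varepsilon F_1$, and we let $F_j\varphi$ denote the derivative of a function $\varphi$ along $F_j$. With respect to $(UV)^{-2}dX\,dY\,d\Phi$, the divergence is
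\begin{equation}
-2\gamma_E\frac{1+X}{1-X}-2\gamma_I\frac{1+Y}{1-Y}\le-2\varepsilon .
\label{div}
\end{equation}

Cosine coupling is known to produce conserved quantities in other networks~\cite{WS93,BMB22}. Here it makes $F_0$ integrable for all couplings. Put $W=|z_E-z_I|^2=X+Y-2T$. Along $F_0$, the four quantities $U$, $V$, $UV$ and $\Delta\omega+PU+QV-W$ change at the relative rates $-2aS$, $-2bS$, $-2S$ and $-2S$. Hence
\begin{equation}
C=b\ln U-a\ln V,\quad G=\frac{\Delta\omega+PU+QV-W}{UV}
\label{int}
\end{equation}
are first integrals. On a level surface of $C$ we may write $U=U_0e^{a\zeta}$ and $V=V_0e^{b\zeta}$. Then
\begin{equation}
\dot\zeta=-2S=UV\,\partial_\Phi G,\qquad\dot\Phi=-UV\,\partial_\zeta G .
\label{ham}
\end{equation}
The perturbation acts by
\begin{equation}
\begin{gathered}
F_1U=2\alpha X,\qquad F_1V=2\beta Y,\\
F_1W=-W+(\alpha-\beta)(U-V).
\end{gathered}
\label{F1}
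\end{equation}

Suppose that, for $(C,\lambda)$ in an open set, Eqs.~\eqref{ham} have a nondegenerate saddle $o$ with a homoclinic loop $\Gamma$. Let $G_s(C,\lambda)=G(o)$ and $H=G-G_s(C,\lambda)$, so that $dH=0$ at $o$. Suppose also that $H>0$ in the corner between the two ends of $\Gamma$. Define
\begin{equation}
\begin{gathered}
v=F_1C(o),\qquad M=\int_\Gamma F_1H\,dt,\\
J=\int_\Gamma(F_1C-v)\,dt .
\end{gathered}
\end{equation}
Thus $C$ drifts at rate $\varepsilon v$ near the saddle. One excursion along $\Gamma$ adds $\varepsilon M$ to $H$ and a further $\varepsilon J$ to $C$.

\begin{lemma}\label{burst}
Assume that at $(C_*,\lambda_*)$
\[
M=v=0,\qquad\partial_CM>0,\qquad J<0 .
\]
Assume also that $v$ takes positive values on $\{M=0\}$ arbitrarily near this point. Then, on a nonempty open set of $(\lambda,\varepsilon)$ with $\varepsilon>0$, there is an exponentially stable periodic orbit that follows $\Gamma$ once. For each $L\ge2$ there is also such a set on which Theorem~\ref{chaos}(b) holds, the symbol $n$ being a burst of $n$ excursions along $\Gamma$. Both sets can be taken arbitrarily near $(\lambda_*,0)$.
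\end{lemma}

The proof is in Sec.~II of the SM. It builds on Melnikov theory for slowly varying oscillators~\cite{WH87} and on the summation of Melnikov increments for multi-pulse orbits~\cite{KK96,SK96,CKT98}. The idea is as follows. The slow drift raises $C$ until $M>0$. Excursions then follow one another quickly for as long as $H>0$. Each of them lowers $C$, so $M$ turns negative and $H$ comes back to zero. The drift then resumes, and the moment of the next departure selects the length of the next burst.

Sections~III and IV of the SM verify the hypotheses of Lemma~\ref{burst}, with $p,q>0$, in two cases:
\[
a>b\ \text{ with any }\alpha,\beta,\qquad a=b\ \text{ with }\alpha>\beta .
\]
These cover all unmatched ratios, because Eqs.~\eqref{red} are invariant under $(X,a,p,\gamma_E)\leftrightarrow(Y,b,q,\gamma_I)$. In both cases $S$ changes sign on $\Gamma$, and in the first $\Phi$ decreases by $2\pi$ along it.

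It remains to consider densities near the Poisson kernels of the cycle. By Lemma~\ref{OA} they perturb Eqs.~\eqref{red} by a forcing that is uniformly small and tends to zero. An exponentially stable cycle remains attracting under such a forcing. This completes the proof of Theorem~\ref{chaos}.

\paragraph{Conclusions:}
For the infinite, noise-free EI-KM with Lorentzian frequencies we have shown the following.
(i) Persistent coherence requires $K_{EI}K_{IE}>4\gamma_E\gamma_I$, and this bound is sharp.
(ii) At fixed cross-coupling and width ratios, convergence to incoherence or uniform rotation holds for all remaining parameters and initial densities if and only if both ratios equal one.
(iii) Every other pair of ratios admits stable modulated rhythms and horseshoes.
(iv) With unequal cross-couplings there are stable rhythms in which the inhibitory mean field repeatedly overtakes the excitatory one. This resembles the phase walkthrough of spiking networks~\cite{BK05}.

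The parameter sets we construct are narrow, and they require weak heterogeneity and nonzero self-coupling. We do not prove that a chaotic attractor exists, and we do not treat white noise.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplemental Material}\end{center}

\section*{I. Reduction for arbitrary initial densities}

We prove Lemma~\ref{OA}, dropping the index $\sigma$ and regarding $\Lambda(t)$ as a given bounded function. For $\mathrm{Im}\,\omega\ge0$, Eq.~\eqref{ric} gives
\[
\frac{d}{dt}|z|^2=-2(\mathrm{Im}\,\omega)|z|^2+2(1-|z|^2)\,\mathrm{Im}(\Lambda z^*).
\]
So the flow map $m_t^\omega$ sends the closed unit disc into itself, and $\sup_t|z(t)|<1$ if $\mathrm{Im}\,\omega>0$ and $|z(0)|<1$. The map is holomorphic in $z$ and $\omega$, and continuous up to the boundary. The Poisson formulas for the disc and the half-plane yield
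\begin{equation}
Z(t)-z(t)=\iint m_t^\omega(e^{i\theta})\,\varphi(\theta,\omega)\,d\theta\,d\omega,\qquad
\varphi=[f(\theta|\omega,0)-\mathcal P_{z(0)}(\theta)]\,g(\omega).
\label{diff}
\end{equation}
Since $|m_t^\omega|\le1$, this proves the stated bound.

For the decay we use a contraction identity, as in Ref.~\cite{CP22}. For $m=m_t^\omega(z)$ with $|z|<1$,
\[
\frac{d}{dt}\ln\frac{|\partial_zm|}{1-|m|^2}=-(\mathrm{Im}\,\omega)\frac{1+|m|^2}{1-|m|^2}.
\]
Hence each Taylor coefficient $c_l(t,\omega)$ of $m_t^\omega$ at $z=0$, with $l\ge1$, tends to zero when $\mathrm{Im}\,\omega>0$. It is holomorphic in $\omega$ and bounded by one. Therefore $\int c_l(t,\omega)\psi(\omega)\,d\omega\to0$ for every Lorentzian $\psi$. The same holds for all $\psi\in L^1(\mathbb R)$, because Lorentzians span a dense subspace.

The function $\varphi$ has zero mean in $\theta$. Its Fej\'er means therefore approximate it in $L^1$ by finite sums of terms $\psi(\omega)e^{-il\theta}$ with $l\ne0$. Such a term contributes $0$ to Eq.~\eqref{diff} if $l<0$, and $2\pi\int c_l\psi\,d\omega$ if $l>0$. The approximation error is uniform in $t$, so $Z-z\to0$.

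\section*{II. Stable cycles and horseshoes near a homoclinic loop}

We prove Lemma~\ref{burst}. The argument does not use the particular normalization of the first integrals in Eq.~\eqref{int}. Let $C_0(\lambda)$ be the zero of $M$ near $C_*$, and put $\bar v(\lambda)=v(C_0(\lambda),\lambda)$. In every ball around $\lambda_*$, the function $\bar v$ takes all sufficiently small positive values.

The analytic Morse lemma with parameters gives coordinates $(u,s,C)$ near the saddles in which $H=us$. The loop leaves along $u>0$ and returns along $s>0$. The field $F_0$ reads $\dot u=\vartheta u$, $\dot s=-\vartheta s$, with $\vartheta>0$ analytic. We use the box $|u|,|s|\le\delta$ and its faces $\Sigma^{\rm out}=\{u=\delta\}$ and $\Sigma^{\rm in}=\{s=\delta\}$.

\subsection*{A. The stable cycle}

For small $h>0$, the level $H=h$ near $\Gamma$ is a closed orbit of $F_0$, of period $\tau(h,C,\lambda)$. Near any such orbit the return map to $\Sigma^{\rm out}$ is
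\begin{equation}
(h,C)\mapsto(h,C)+\varepsilon(\mathcal M,\mathcal N)+O(\varepsilon^2),\qquad
\mathcal M=\oint F_1H\,dt,\quad\mathcal N=\oint F_1C\,dt,
\label{ret}
\end{equation}
with a smooth remainder.

For any analytic $\varphi$ we can split the power series of $\varphi/\vartheta$ as $\varphi_0(us)+u\varphi_1(u,us)+s\varphi_2(s,us)$. Integrating with $dt=du/(\vartheta u)$ shows that $\oint\varphi\,dt$ equals $\varphi_0(h)\ell$ plus an analytic function of $(h,C,\lambda)$, where $\ell=\ln(1/h)$. Both $F_1H$ and $F_1C-v$ vanish at $o$. Consequently
\[
\mathcal M=M+O(h\ell),\qquad\mathcal N=J+v\tau+O(h\ell),\qquad
\tau\sim\frac{\ell}{\vartheta(o)},\qquad\partial_h\tau\sim-\frac1{\vartheta(o)h}.
\]
The two remainders have $C$-derivatives $O(h\ell)$ and $h$-derivatives $O(\ell)$, and $\partial_C\tau=O(\ell)$.

For small $h$, the equation $\mathcal M=0$ has a solution $C=C_0(\lambda)+O(h\ell)$ that is continuous in $\lambda$. Along this solution, $\mathcal N<0$ at $\lambda_*$. On the other hand, $\mathcal N>0$ at a parameter with $\bar v=\ell^{-1/2}$, and this parameter can be chosen to tend to $\lambda_*$ as $h\to0$. The segment between the two parameters therefore contains a common zero of $\mathcal M$ and $\mathcal N$. At this zero $v\tau\to|J(C_*,\lambda_*)|$, and
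\[
\det\frac{\partial(\mathcal M,\mathcal N)}{\partial(h,C)}
=O(\ell^2)-\partial_C\mathcal M\,\partial_h\mathcal N\sim\frac{|J|\,\partial_CM}{h\ell}>0 .
\]

Fix such $h$ and $\lambda$. By the implicit function theorem, the map \eqref{ret} has a fixed point for small $\varepsilon>0$. Its multipliers are $1+\varepsilon\mu_{1,2}+o(\varepsilon)$, with $\mu_1\mu_2>0$. By Liouville's formula and Eq.~\eqref{div}, their product is at most $1-2\varepsilon\tau+o(\varepsilon)$. Thus $\mu_1+\mu_2<0$, and both multipliers lie inside the unit circle. The cycle is exponentially stable, so it persists on an open parameter set.

\subsection*{B. Passage maps}

Now fix $L$. We take $\lambda$ in a small ball around $\lambda_*$ and $\varepsilon$ small, subject to
\begin{equation}
\sqrt\varepsilon<\bar v(\lambda)<2\sqrt\varepsilon .
\label{window}
\end{equation}
These conditions define a nonempty open set. Below, ``$\approx$'' means equality up to an error that can be made arbitrarily small by choosing first $\delta$ and then $\varepsilon$ small, uniformly on this set.

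The saddles form a normally hyperbolic curve of fixed points of $F_0$. By Fenichel's theorem~\cite{Fen79}, a compact piece of such a curve and its local stable and unstable manifolds persist as locally invariant manifolds. They are $C^r$ in all variables and parameters, for any prescribed finite $r$. We straighten them by an $O(\varepsilon)$ change of $u$ and $s$, keeping the same notation. In the box,
\[
\dot u=\vartheta_1u,\qquad\dot s=-\vartheta_2s,\qquad\vartheta_{1,2}=\vartheta+O(\varepsilon).
\]
Hence $h=us$ satisfies $\dot h=O(\varepsilon)h$.

For $\varepsilon=0$, the excursion map $\Sigma^{\rm out}\to\Sigma^{\rm in}$ is the identity in $(h,C)$. In general it sends $h$ to $h+\varepsilon\widetilde M(h,C,\lambda,\varepsilon)$, with $\widetilde M$ of class $C^2$. We claim that $\widetilde M(0,C,\lambda,0)=M(C,\lambda)$. Write $h=H+\varepsilon H_1+O(\varepsilon^2)$ in the box, where $H_1(o)=0$. On $H=0$, the relation $\dot h=O(\varepsilon)h$ gives $F_0H_1=-F_1H$. The values of $H_1$ on the two faces therefore supply exactly the two tails of the integral $M$ that lie inside the box. This proves the claim.

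It follows that $\widetilde M(0,\cdot,\lambda,\varepsilon)$ has a simple zero $C_\varepsilon=C_0(\lambda)+O(\varepsilon)$. With $J$ and $\partial_CM$ evaluated at $(C_0(\lambda),\lambda)$, define
\[
y=\frac{C-C_\varepsilon}{\varepsilon|J|},\qquad\chi=\frac{h}{\varepsilon^2|J|\,\partial_CM}.
\]
For bounded $(\chi,y)$, one excursion acts as
\begin{equation}
(\chi,y)\mapsto(\chi',y')\approx(\chi+y,\;y-1).
\label{glob}
\end{equation}

From now on we restrict the box to $|y|\le L+1$. There $|J|\dot y=\bar v+O(\varepsilon)+O(|u|+|s|)$. Since $u$ grows and $s$ decays exponentially, a stay of duration $t$ in the box changes $y$ by
\begin{equation}
\frac{\bar v}{|J|}\,[1+O(\sqrt\varepsilon)]\,t+O(\delta).
\label{loc}
\end{equation}
Together with Eq.~\eqref{window}, this has two consequences.

\emph{Short passages.} An orbit that enters with $\chi$ bounded, $\chi\ge1/20$ and $|y|\le L$ leaves through $\Sigma^{\rm out}$ after a time $O(|\ln\varepsilon|)$. Its coordinates $(\chi,y)$ change by $\approx0$.

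\emph{Long passages.} If $y$ increases by at least $1/2$, the passage lasts at least a constant times $\varepsilon^{-1/2}$. Then $s$, and hence $\chi$, is exponentially small at the exit.

\subsection*{C. The horseshoe}

We use the path-crossing argument for topological horseshoes, cf.~Ref.~\cite{KY01}. For $n=1,\dots,L$ define the disjoint rectangles
\[
\mathcal R_n=\Big\{|\chi|\le\tfrac1{10},\ \big|y-\tfrac{n-1}2\big|\le\tfrac15\Big\}\subset\Sigma^{\rm out}.
\]
A \emph{crossing} of $\mathcal R_n$ is a path in it that joins its upper and lower edges in $y$.

Start at $(\chi_0,y_0)\in\mathcal R_n$. By Eq.~\eqref{glob}, after $j$ excursions separated by short passages,
\[
\chi_j\approx\chi_0+j\Big(y_0-\frac{j-1}2\Big),\qquad y_j\approx y_0-j .
\]
For $1\le j<n$ the expression for $\chi_j$ is at least $1/5$. By induction, the first $n-1$ passages are indeed short, and the $n$th entry point depends continuously on the starting point. At this entry $y_n<-3/4$. Moreover, $\chi_n>1/20$ on the upper edge of $\mathcal R_n$, and $\chi_n<0$ on the lower edge.

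Follow a crossing from its upper end, and consider the passage after the $n$th excursion. At first this passage is short, and it exits with $y<-1/2$. As we approach the first zero of $\chi_n$, the time needed for $u$ to reach $\delta$ diverges. By Eq.~\eqref{loc}, the orbit then reaches $y=L+1$ inside the box.

As long as the exit value of $y$ is at most $L$, Eq.~\eqref{loc} bounds the passage time and keeps the whole passage in $|y|<L+1$. The exit is transversal, so the exit point varies continuously. Its $y$-coordinate therefore sweeps the interval $[-1/5,L]$. All passages that end in this interval are long, so they exit with $|\chi|\le1/10$. Thus, for every $n'\le L$, each crossing of $\mathcal R_n$ contains a subpath that is mapped onto a crossing of $\mathcal R_{n'}$.

Let $\mathcal D$ consist of those points of each $\mathcal R_n$ that arrive in $\bigcup_{n'}\mathcal R_{n'}$ after $n$ excursions and the following passage. The travel times are bounded and the faces are crossed transversally. Hence $\mathcal D$ is compact and the return map is continuous on it. The points whose iterates all lie in $\mathcal D$ form a compact set, on which the itinerary is continuous. Nested subpaths realize every itinerary in $\{1,\dots,L\}^{\mathbb N}$. This is the required semiconjugacy. Since the return time is bounded, the flow has positive topological entropy.

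\section*{III. Unequal cross-couplings}

Let $a>b$, with arbitrary $\alpha,\beta$. For a small $\eta>0$ and a parameter $\nu>0$, take
\[
\Delta\omega=-\eta,\qquad P=-\frac12,\qquad Q=\frac{\nu\alpha}{2\beta}.
\]
Then $p,q>0$. We find the signs required by Lemma~\ref{burst} in the limit $\eta\to0$, and then fix $\eta$.

\subsection*{A. The loop}

Define
\[
r_a(\zeta)=ae^\zeta+b-e^{a\zeta},\qquad r_b(\zeta)=be^\zeta+a-e^{b\zeta}.
\]
Both are positive for $\zeta>0$. As $\zeta\to0$, both are asymptotic to $ab\zeta^2/2$, and $r_a-r_b\sim ab(a-b)\zeta^3/6$. We shall use that, for $\zeta>0$,
\begin{equation}
\frac{r_b}{r_a}\ \text{ decreases strictly from }1,\qquad
\frac{e^{b\zeta}-1}{e^{a\zeta}-1}\ \text{ decreases strictly from }\frac ba .
\label{mono}
\end{equation}
Both facts follow from the monotone form of l'H\^opital's rule. For the first, apply it twice, using $r_b'/r_a'=(b/a)(1-e^{-a\zeta})/(1-e^{-b\zeta})$.

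We look for a saddle at $\Phi=0$ and $(U,V)=(U_0,V_0)$, where
\[
PU_0=-\eta\rho,\qquad QV_0=\eta k\rho,
\]
and $k$ lies in a compact subinterval of $(b/a,1)$. Write $U_0V_0G_s=-\eta A$. Since $W=(\sqrt X-\sqrt Y)^2+2\sqrt{XY}(1-\cos\Phi)$, the level curve $G=G_s$ through this point is
\begin{equation}
2\sqrt{XY}(1-\cos\Phi)=\eta\,r_\eta(\zeta),\qquad
r_\eta=-1-\rho e^{a\zeta}+k\rho e^{b\zeta}+Ae^\zeta-\frac{(\sqrt X-\sqrt Y)^2}{\eta}.
\label{level}
\end{equation}
On any range $\zeta\ge0$, $\eta e^\zeta\le{\rm const}$, we have $U,V=O(\eta^b)$. The last term in Eq.~\eqref{level} and its derivatives are then $O(\eta e^{2a\zeta})=O(\eta^{2b}e^\zeta)$.

The point is critical when $r_\eta(0)=r_\eta'(0)=0$. By the implicit function theorem, these conditions determine $\rho$ and $A$ smoothly in $(k,\nu,\eta)$. At $\eta=0$,
\[
\rho=\frac1{ak-b},\qquad A=\rho(a-kb)>0,\qquad r_0=\rho(r_a-kr_b).
\]
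As $r_0''(0)=\rho ab(1-k)>0$, the point is a nondegenerate saddle. Also $H>0$ at $\Phi=0$ for small $\zeta>0$.

The function $r_0$ is comparable to $\min(\zeta^2,1)e^\zeta$, and both $r_\eta$ and $r_0$ have a double zero at $\zeta=0$. Hence $r_\eta/r_0\to1$ and $\partial_k(r_\eta/r_0)\to0$, uniformly on the above range. So $1-\cos\Phi$ is positive for $\zeta>0$, and it first reaches $2$, with nonzero slope, at $\zeta_{\max}=\ln[4/(\eta A)]+o(1)$. The level curve is therefore a homoclinic loop in $0<X,Y<1$. By Eq.~\eqref{ham}, $\Phi$ runs along it from $0$ through $-\pi$ to $-2\pi$.

At fixed $\nu$ and $\eta$, the saddle has $C=b\ln\rho-a\ln(k\rho)+{\rm const}$. Thus
\begin{equation}
\frac{dC}{dk}\to\frac{ab(1-k)}{k(ak-b)}>0,
\label{Ck}
\end{equation}
and we may use $k$ in place of $C$.

\subsection*{B. The Melnikov function}

Equations~\eqref{int} and \eqref{F1} give
\begin{equation}
\begin{gathered}
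F_1C=\frac{2b\alpha X}{U}-\frac{2a\beta Y}{V},\\
F_1G=\frac{2P\alpha X+2Q\beta Y+W-(\alpha-\beta)(U-V)}{UV}-2G\Big(\frac{\alpha X}U+\frac{\beta Y}V\Big).
\end{gathered}
\label{FC}
\end{equation}
On the loop, at fixed $\zeta$ and as $\eta\to0$,
\begin{align*}
\eta F_1C&\to\frac\alpha\rho\Big(be^{-a\zeta}-\frac{a\nu}ke^{-b\zeta}\Big),\\
U_0V_0F_1G&\to\alpha(\nu-1)e^{-\zeta}+\alpha(a-kb)\Big(e^{-a\zeta}+\frac\nu ke^{-b\zeta}\Big).
\end{align*}
At the saddle $dG=\partial_CG_s\,dC$. Applying this to $U\partial_U$ gives $U_0V_0\,\partial_CG_s/\eta\to(A-\rho)/b=-\rho(1+k)$. Since $F_1H=F_1G-\partial_CG_s\,F_1C$, we obtain
\begin{equation}
U_0V_0F_1H\to\alpha e^{-\zeta}\big[(e^{b\zeta}-1)-\nu(e^{a\zeta}-1)\big],\qquad
\eta v\to\frac{\alpha}{\rho k}(bk-a\nu).
\label{vlim}
\end{equation}
The two halves of the loop contribute equally, so $M=\int_0^{\zeta_{\max}}F_1H\,d\zeta/|S|$. We claim that
\begin{equation}
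\sqrt{\eta\rho}\;U_0V_0M\to\alpha(I_b-\nu I_a),\qquad
I_c(k)=\int_0^\infty\frac{e^{-\zeta}(e^{c\zeta}-1)}{\sqrt{r_a-kr_b}}\,d\zeta,
\label{Mlim}
\end{equation}
together with the $k$-derivative, locally uniformly in $(k,\nu)$.

To see this, split the integral where $\eta e^\zeta$ equals a small constant. On the first part,
\[
\frac{S^2}{\eta r_0}=\frac{r_\eta}{r_0}\,\sqrt{XY}\,\frac{1+\cos\Phi}2
\]
is bounded above and away from zero, and it tends pointwise to $1$. Its $k$-derivative is bounded and tends pointwise to $0$. By Eq.~\eqref{FC}, $U_0V_0F_1H$ and its derivatives in $\zeta$ and $k$ are bounded on the whole loop. This function vanishes at $\zeta=0$ for every $k$. So dominated convergence applies to the scaled integral and to its $k$-derivative, with majorant ${\rm const}\cdot\min(\zeta,1)/\sqrt{r_0}$.

On the second part, $\zeta+\ln\eta$ ranges over a bounded interval. In this variable $S^2$ converges smoothly to a function whose only zero is simple and lies at the endpoint. This part contributes $O(1)$ to $U_0V_0M$ and to its $k$-derivative, and it disappears after multiplication by $\sqrt\eta$. This proves Eq.~\eqref{Mlim}.

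\subsection*{C. The signs}

The limit in Eq.~\eqref{Mlim} vanishes on the curve $\nu=\nu_0(k)=I_b/I_a$. Normalize the integrand of $I_a$ to a probability density. Then $\nu_0$ is the mean of $(e^{b\zeta}-1)/(e^{a\zeta}-1)$, and on the curve
\[
\partial_k(I_b-\nu I_a)=\frac{I_a}2\,{\rm Cov}\Big(\frac{e^{b\zeta}-1}{e^{a\zeta}-1},\ \frac{r_b}{r_a-kr_b}\Big).
\]
By Eq.~\eqref{mono}, both functions decrease strictly, so the covariance is positive. With Eq.~\eqref{Ck}, this shows that for small $\eta$ the zeros of $M$ form a nearby curve on which $\partial_CM>0$.

Next we show that $v$ changes sign on this curve. By Eq.~\eqref{vlim}, we need the sign of $bk-a\nu_0(k)$. This function is continuous on the closed interval $[b/a,1]$, because the integrals also converge at $k=1$. At $k=1$ it is positive, since $\nu_0<b/a$ by Eq.~\eqref{mono}.

At $k=b/a$, put $r=ar_a-br_b=(a-b)e^\zeta-ae^{a\zeta}+be^{b\zeta}$. Using $a+b=1$, one checks that
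\[
a^2(e^{b\zeta}-1)-b^2(e^{a\zeta}-1)=(r_a-r_b)+(r'-2r).
\]
Now $e^{-\zeta}(r'-2r)/\sqrt r$ is the derivative of $2e^{-\zeta}\sqrt r$, which vanishes at $0$ and at $\infty$. Hence
\[
a^2I_b-b^2I_a=\sqrt a\int_0^\infty\frac{e^{-\zeta}(r_a-r_b)}{\sqrt r}\,d\zeta>0 .
\]
So $\nu_0>b^2/a^2$ there, that is, $bk-a\nu_0<0$.

Choose the compact $k$-interval with endpoints close enough to $b/a$ and $1$, and then fix a small $\eta$. The drift $v$ has opposite signs at the two ends of the curve $M=0$. Some zero of $v$ on this curve is therefore a limit of points of the curve with $v>0$.

Finally, along the loop,
\[
\frac{d}{d\zeta}\ln\frac{X/U}{Y/V}=-\frac aX+\frac bY<0,
\]
because $a>b$ and $X,Y$ are uniformly close to $1$. If $v=0$, Eq.~\eqref{FC} then gives $F_1C<0$ for all $\zeta>0$, so $J<0$. All hypotheses of Lemma~\ref{burst} hold.

\section*{IV. Equal cross-couplings and unequal widths}

Let $a=b=1/2$ and $d=\alpha-\beta>0$. Put $\kappa=\alpha\beta d$ and $\xi=U+V$. For small $\eta>0$ and $\nu$ near $\kappa/2$, take
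\[
\Delta\omega=\nu\eta^2,\qquad P=-\beta-2\kappa\eta,\qquad Q=\alpha-2\kappa\eta .
\]
Again $p,q>0$. The ratio $U/V$ is now conserved by $F_0$, and $F_0\xi=-\xi S$. In this section we use the equivalent first integrals
\[
C=\frac U\xi-\alpha,\qquad
G=\frac{\Delta\omega+PU+QV-W}{\xi^2}=\frac\nu{x^2}-\frac{c+2\kappa}x-\frac W{\xi^2},
\]
where $\xi=\eta x$ and $C=\eta c$. We take $c$ near $-\kappa$. Note that $U-V=(d+2C)\xi$.

\subsection*{A. The loop}

At $\Phi=0$ we have $W/\xi^2=(d+2C)^2/(\sqrt X+\sqrt Y)^2$. This is analytic in $(x,c,\eta)$ and equals $d^2/4$ at $\eta=0$. So $G|_{\Phi=0}$ has a nondegenerate minimum $x_s$, analytic in $(c,\nu,\eta)$, and this point is a saddle of $G$. At $\eta=0$,
\[
x_s=\frac{2\nu}{c+2\kappa},\qquad B\equiv-G_s=\frac{d^2}4+\frac\nu{x_s^2},\qquad\partial_cG_s=-\frac1{x_s}.
\]
On the level $G=G_s$, the function $W$ is a quadratic polynomial in $\xi$, and
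\[
4S^2=2W(2-\xi)-W^2-(d+2C)^2\xi^2 .
\]
This quartic has a double root at $\xi_s=\eta x_s$. Hence $S^2=(\xi-\xi_s)^2\,\Pi(\xi)$, where $\Pi$ is quadratic with coefficients analytic in $(c,\nu,\eta)$. At $\eta=0$,
\[
\Pi(\xi)=\frac\nu{x_s^2}-\frac B2\xi-\frac{B^2}4\xi^2,
\]
which has one positive root $\xi_1$, and this root is simple.

We check that $X,Y>0$ up to $\xi_1$. At $(c,\nu,\eta)=(-\kappa,\kappa/2,0)$ we have $B=d^2/4+\alpha\beta d/2<\alpha d$. The first of $X,Y$ to vanish is $X$, at $\xi=1/\alpha$. There $2T=(\alpha d-B)/\alpha^2\ne0$, so the polynomial $S^2=XY-T^2$ is negative. Thus $\xi_1<1/\alpha$.

For nearby parameters with $\eta>0$, the level curve over $\xi_s<\xi\le\xi_1$ is therefore a homoclinic loop in $0<X,Y<1$. Its two halves have opposite signs of $S$, and $H>0$ in its corner.

\subsection*{B. The signs}

From Eq.~\eqref{F1}, $F_1\xi=2-2(\alpha U+\beta V)$ and
\begin{align*}
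F_1C&=-2\alpha\beta(d+2C)-\frac C\xi F_1\xi,\\
F_1G&=\frac{(2\alpha\beta-d)(d+2C)\xi-2\kappa\eta F_1\xi+W}{\xi^2}-\frac{2G}\xi F_1\xi .
\end{align*}
On the loop, $\eta F_1H=\eta F_1G-\partial_cG_s\,F_1C$ is thus a quadratic polynomial in $1/x$, with coefficients analytic in $(c,\nu,\eta)$. It vanishes at $x_s$. At $\eta=0$,
\[
F_1C=-2\kappa-\frac{2c}x,\qquad
\eta F_1G=\frac{2\kappa+4\nu/x_s^2}x-\frac{4\kappa}{x^2},\qquad
\eta F_1H=2\kappa\Big(\frac1x-\frac1{x_s}\Big)\Big(1-\frac2x\Big).
\]
Since $dt=|d\xi|/(\xi|S|)$, it follows that
\[
\eta^2M=2\int_{x_s}^{\xi_1/\eta}\frac{\eta F_1H\,dx}{x(x-x_s)\sqrt{\Pi(\eta x)}}
\;\longrightarrow\;-\frac{4\kappa}{\sqrt\nu}\int_{x_s}^\infty\Big(1-\frac2x\Big)\frac{dx}{x^2}
=\frac{4\kappa}{\sqrt\nu}\,\frac{1-x_s}{x_s^2}.
\]
The convergence is $C^1$ in $(c,\nu)$. To see this, cancel the factor $x-x_s$ and split the integral at a fixed value of $\xi$ in $(0,\xi_1)$. On the first part, the integrand and its parameter derivatives are $O(x^{-2})$. The second part and its derivatives are $O(\eta)$, because $\xi_1$ is a simple root.

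The limit vanishes at $x_s=1$, that is, at $c=2\nu-2\kappa$. Since $x_s$ decreases with $c$, we have $\partial_CM>0$ on the nearby zero curve of $M$ for small $\eta$. Along this curve $v\to2\kappa-4\nu$, which changes sign at $\nu=\kappa/2$. So the curve contains a zero of $v$ that is a limit of points with $v>0$. There $c$ is close to $-\kappa$, and hence $C<0$. Finally, on the loop we have exactly
\[
F_1C-v=2C\Big(\frac1{\xi_s}-\frac1\xi\Big)<0,
\]
so $J<0$. All hypotheses of Lemma~\ref{burst} hold in this case as well.

\end{document}
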